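# Local minimizers for neural ODE in a long time horizon: a sharp threshold for the annihilation of the error and the number of valleys

Claude

*Autonomous unpublished manuscript*

**Abstract:** The global minimizers of the regularized empirical risk of a rectified neural ODE are known to have zero training error in a long time horizon. We ask whether this is also true of the local minimizers, for the ensemble controllability problem with $N$ targets at minimal distance $\delta$. We prove that it is true below the level $\delta/N$, and that above this level the errors concentrate on an explicit finite set. The threshold is sharp: in every dimension we construct local minimizers whose error stays away from zero for all horizons $T$. We then count the valleys of the risk that go below a level $\lambda$, and each of them contains a control with zero error. In dimension at least three there is one valley. In the plane, for small $\lambda$, the logarithm of their number is of order $N\sqrt{\lambda T}$. The constants depend only on the dimension.

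**Key words:** ensemble controllability, exact penalization, local minimizers, neural ODE, optimal control

**AMS subject classification:** 34H05, 49K15, 68T07, 93B05

**Abbreviated title:** Local minimizers for neural ODE

## 1 Introduction

This paper is about the controls at which the training of a neural ODE can get stuck when the time horizon is long. Let $d,N\geq2$, and let $X:=(\mathbb R^d)^N_*$ be the set of $N$-tuples of distinct points of $\mathbb R^d$. We want to take a data set $\mathbf x\in X$ to some targets $\mathbf z\in X$ with the system:

$$\dot y(t)=r(t)\sigma\big(w(t)y(t)+b(t)\big),\qquad \sigma(y)=\big((y_1)_+,\dots,(y_d)_+\big).\tag{1.1}$$

Here $r(t)$ is a diagonal matrix with diagonal entries $\pm1$, $w(t)$ is a $d\times d$ matrix and $b(t)\in\mathbb R^d$. The controls $u=(r,w,b)$ are square integrable on $(0,T)$ and carry the $L^2$ distance. Writing $|\cdot|$ for the Euclidean and Frobenius norms, the risk is:

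$$J_T(u):=\mathcal E(y(T;\mathbf x,u))+\int_0^T|(w(t),b(t))|^2dt,\qquad \mathcal E(\mathbf y):=\frac1N\sum_{i=1}^N|y^i-z^i|.\tag{1.2}$$

We call its two terms the *error* and the *cost* of $u$.

Esteve, Geshkovski, Pighin and Zuazua [EGPZ20] proved that the optimal error in problems of this kind is $\mathcal O(1/T)$. Bárcena-Petisco [BP22, Theorem 2.5 and Example 2.7] proved that every global minimizer of (1.2) has zero error once $T$ is large. His introduction observes that such a property can be used to recognize a local minimum which is not optimal. This raises two questions that, to our knowledge, have not been considered. Can a local minimizer actually fail this test? And how many valleys of $J_T$ pass it?

The main contribution of this paper is to answer both. A local minimizer can fail the test, but only by almost merging some data points. Consequently its error is close to one of finitely many values, the least of which is $\delta/N$, and this value does occur. Every valley passes the test. There is one valley if $d\geq3$, and there are $\exp(\Theta(N\sqrt{\lambda T}))$ below a small level $\lambda$ if $d=2$.

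Annihilation is a form of exact penalization [HM79], and a related property of optimal controls with a tracking term is proved in [Gug24]. As for local minimizers, [LML+20] shows that they are global for a mean-field residual network without regularization. Our example shows that an arbitrarily weak regularization can create local minimizers with a large error. Regularized mean-field models are studied in [Iso23], which proves convergence to a critical point, and in [DD25]. For finitely many layers, spurious minima are constructed in [YSJ19], and discrete levels of the loss appear, for a different reason, in [HLS26].

The connectedness of sublevel sets is known for networks with a layer of width at least $N+1$: see [Ngu21] without regularization, and [KMP24] for regularized two-layer networks. System (1.1) has width $d$, however large $N$ is. For smooth control systems, the topology of the set of controls with given endpoints is governed by that of the state space (see [BL17] and its references), so some difference between $d=2$ and $d\geq3$ is to be expected. Our contribution on this point is quantitative: we bound the cost along the connecting paths uniformly in $N$, and we obtain the exact order of the logarithm of the number of valleys.

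## 2 Main results

### 2.1 The error of the local minimizers

We define $\delta:=\min_{i\neq j}|z^i-z^j|$, $R:=1+\max_i|z^i|$, and:

$$\mathcal S:=\Big\{\frac1N\sum_{B\in\mathcal B}\ \min_{c\in\mathbb R^d}\sum_{i\in B}|c-z^i|\ :\ \mathcal B\text{ is a partition of }\{1,\dots,N\}\Big\}.$$

The elements of $\mathcal S$ are the least errors that are possible when the points of each block are sent to a common position. The two smallest are $0$ and $\delta/N$.

**Theorem 2.1** (Annihilation of the error for local minimizers)**.** *There is $C>0$, depending only on $d$, with the following property. Let $u$ be a local minimizer of $J_T$, let $E$ be its error, and suppose that $\nu:=\sqrt{J_T(u)/T}$ satisfies $CN\nu\leq1$. Then:*

$$E=0\qquad\text{or}\qquad E\geq\frac\delta N-CN^2R\,\nu,\tag{2.1}$$

*and:*

$$\operatorname{dist}(E,\mathcal S)\leq CN^2R\sqrt\nu.\tag{2.2}$$

*In particular, if $0<\lambda<\delta/N$ and $T>\lambda(CN^2R)^2(\delta/N-\lambda)^{-2}$, every local minimizer with $J_T(u)\leq\lambda$ has zero error.*

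None of these bounds depends on $\mathbf x$.

*Example 2.2* (Local minimizers with zero error which are not global). Let $d=2$, $\mathbf x=\mathbf z=(0,e_1)$ and $\phi(t)=(\cos(2\pi kt/T),\sin(2\pi kt/T))$, for an integer $k\geq1$. The field $\dot\phi(t)(\phi(t)\cdot y)_+$ has the form (1.1), with zero error and cost $(2\pi k)^2/T$. A nearby control with error $E$ turns $y^2-y^1$ by an angle of at least $2\pi k-\pi E$, and this angle is at most $\int_0^T|w|$. Its risk is thus at least $E+(2\pi k-\pi E)^2/T$. Hence we have a local minimizer whenever $T\geq4\pi^2k$.

Let us now describe data for which the second alternative of (2.1) occurs. Let $n\geq1$, and let $c^1,\dots,c^n$ be distinct points with $c^j_1=0$ and $\sum_a|c_a^j|<1$. We consider the following $N=2n+2d-1$ data and targets:

$$c^j\mapsto c^j+\tfrac14e_1,\qquad c^j+e_1\mapsto c^j-\tfrac14e_1,\qquad -e_1\mapsto-e_1,\qquad \pm e_a\mapsto\pm e_a\quad(2\leq a\leq d).\tag{2.3}$$

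**Theorem 2.3** (Local minimizers whose error does not decay)**.** *Consider the data (2.3) and any $T>0$. Let $\ell_T>0$ be the solution of $\ell e^\ell=nT/(2N)$. Then the constant control:*

$$u_T:=\Big(-I,\ \frac{\ell_T}Te_1e_1^\top,\ 0\Big)$$

*is a local minimizer of $J_T$. Its error is $\frac nN\big(\frac12+e^{-\ell_T}\big)$ and its cost is $\ell_T^2/T$.*

*Remark 2.4* (Sharpness of the threshold). As $\ell_T\sim\log T$, both the error and the risk of $u_T$ tend to $n/(2N)$. For $n=1$ and $c^1=0$ we have $\delta=1/2$, so this limit is exactly $\delta/N$. For large $n$ the limit is close to $1/4$. The global minimizers are covered by [BP22], so their error is zero for large $T$.

### 2.2 The valleys of the risk

For $\lambda\leq\mu$, a *$(\lambda,\mu)$-valley* is a path component of $\{J_T\leq\mu\}$ which meets $\{J_T\leq\lambda\}$. We denote their number by $V_T(\lambda,\mu)$. This notion does not require the existence of minimizers, which is left open in [BP22, Remark 2.6].

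Let $H\geq1$ be such that $N$, $|x^i|$, $|z^i|$, $|x^i-x^j|^{-1}$ and $|z^i-z^j|^{-1}$ are at most $e^H$ for all $i\neq j$.

**Theorem 2.5** (Number of valleys)**.** *There is $C>0$, depending only on $d$, such that the following holds for all $T>0$, $\lambda\geq CH^2/T$ and $\mu\geq C\lambda$.*

1. *Every $(\lambda,\mu)$-valley contains a control with zero error.*
2. *If $d\geq3$, then $V_T(\lambda,\mu)=1$.*
3. *If $d=2$, $N\geq3$ and $\mu\leq\delta/N$, then:*

$$C^{-1}N\sqrt{\lambda T}\leq\log V_T(\lambda,\mu)\leq CN\sqrt{\lambda T}.\tag{2.4}$$

Thus, for $d\geq3$, two controls with risk $\mathcal O(1/T)$ can be joined without leaving the level $\mathcal O(1/T)$. In the plane they may be separated by a barrier of height $\delta/N$, and a vanishing error does not tell the valleys apart.

Theorems 2.1 and 2.3 are proved in Section 3. Theorem 2.5 is proved in Section 4, except for one planar construction which is given in Appendix A.

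## 3 Local minimizers

From now on $C$ is a positive constant which may vary between occurrences. Except in Section 3.3, it depends only on $d$. We fix the notation in Section 3.1, prove Theorem 2.1 in Section 3.2 and prove Theorem 2.3 in Section 3.3.

### 3.1 Preliminaries

As in [EGPZ20, BP22], we rescale the time. Since $\sigma$ is homogeneous, the homeomorphism $(r,w,b)\mapsto(r(T\cdot),Tw(T\cdot),Tb(T\cdot))$ preserves the final states. We may thus assume that all the controls are defined on $[0,1]$ and that:

$$J_T(u)=\mathcal E(\Phi_u(\mathbf x))+\frac{\|u\|^2}T,\qquad\|u\|:=\|(w,b)\|_{L^2(0,1)}.\tag{3.1}$$

Here $\Phi_u$ is the flow at time $1$. We call $\|u\|$ the *norm* of $u$, and $\ell(u):=\|(w,b)\|_{L^1(0,1)}\leq\|u\|$ its *length*. If $y$ and $y+\xi$ are two solutions of (1.1), then:

$$|\dot y|\leq|(w,b)|(1+|y|),\qquad|\dot\xi|\leq|(w,b)|\,|\xi|.\tag{3.2}$$

By Grönwall's inequality, $\Phi_u$ is bi-Lipschitz with constant $e^{\ell(u)}$, and the trajectories depend continuously on $u$ in the uniform norm.

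Let $\tau_1,\dots,\tau_k>0$ have sum $1$. The *concatenation* of $u_1,\dots,u_k$ with *slots* $\tau_j$ runs these controls one after another on intervals of length $\tau_j$, with $(w_j,b_j)$ multiplied by $1/\tau_j$. Its flow is $\Phi_{u_k}\circ\dots\circ\Phi_{u_1}$, and its squared norm is:

$$\sum_{j=1}^k\frac{\|u_j\|^2}{\tau_j}.\tag{3.3}$$

It depends continuously on the controls and on the slots, because affine changes of variable act continuously on $L^2(\mathbb R)$. For equal slots we write $u_1*\dots*u_k$, whose norm is at most $k\max_j\|u_j\|$.

Finally, let $h$ be a uniformly distributed unit vector and $\pi_h$ the orthogonal projection onto $h^\perp$. For $\xi\neq0$ and $\rho>0$ we have:

$$\mathbb P\big(|h\cdot\xi|\leq\rho|\xi|\big)\leq C\rho,\qquad\mathbb P\big(|\pi_h\xi|\leq\rho|\xi|\big)\leq C\rho^{d-1}.\tag{3.4}$$

### 3.2 Annihilation and concentration of the error

We first obtain a necessary condition by prolonging the control and compressing the time. This is an infinitesimal version of the construction in [BP22, Proposition 3.6]. The resulting inequality has the form of the dual constraint for convex neural networks [Bac17].

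**Lemma 3.1** (A condition on the final state)**.** *Let $u$ be a local minimizer, $\mathbf y=\Phi_u(\mathbf x)$ and $\eta:=2\sqrt d\,N\nu$. There are vectors $g^1,\dots,g^N$ such that:*

$$|g^i|\leq1,\qquad g^i\cdot(y^i-z^i)=|y^i-z^i|,\tag{3.5}$$

*and:*

$$\Big|\sum_{i=1}^N(\omega\cdot y^i+\beta)_+\,g^i\Big|\leq\eta\,|(\omega,\beta)|,\qquad\forall(\omega,\beta)\in\mathbb R^{d+1}.\tag{3.6}$$

*Proof.* Let $\mathcal K$ be the convex hull of the vectors $\big(\pm(\omega\cdot y^i+\beta)_+e_a\big)_{i=1}^N$, for $|(\omega,\beta)|\leq1$ and $1\leq a\leq d$. This set is compact. Write $\mathbf v\in\mathcal K$ as a finite convex combination of these vectors. We apply the corresponding fields, multiplied by $s>0$, one after another and for times equal to their weights. This gives a control of norm at most $s$ which takes $\mathbf y$ to $\mathbf y+s\mathbf v+\mathcal O(s^2)$.

Fix $\alpha>\|u\|$. Let $u_s$ be the concatenation of $u$ and this control, with slots $\alpha/(\alpha+s)$ and $s/(\alpha+s)$. Then $u_s\to u$ as $s\to0$, and by (3.3):

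$$\|u_s\|^2\leq\|u\|^2\Big(1+\frac s\alpha\Big)+s(\alpha+s)\leq\|u\|^2+2\alpha s+s^2.$$

By local minimality, the directional derivative $\mathcal E'(\mathbf y;\mathbf v)$ is at least $-2\alpha/T$. Letting $\alpha\to\|u\|$ and using $\|u\|/T\leq\nu$, we get $\mathcal E'(\mathbf y;\mathbf v)\geq-2\nu$.

Now, $N\mathcal E'(\mathbf y;\mathbf v)$ is the maximum of $\sum_ig^i\cdot v^i$ over the compact convex set defined by (3.5). By the Minimax Theorem, one element of that set satisfies $\sum_ig^i\cdot v^i\geq-2N\nu$ for all $\mathbf v\in\mathcal K$. So each coordinate of the sum in (3.6) is bounded in absolute value by $2N\nu|(\omega,\beta)|$. □

*Proof of Theorem 2.1.* We may assume that $\nu>0$, and, by the choice of $C$, that $\eta<1/2$.

**Step 1: the final state is bounded.** Suppose that $|y^i|\geq3R$, and take $\omega=y^i/|y^i|$ and $\beta=-R$. If $\omega\cdot y^j>R$, then $g^j=(y^j-z^j)/|y^j-z^j|$ and $g^j\cdot\omega>0$. Taking the component along $\omega$ in (3.6) and keeping only the $i$-th term, we obtain:

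$$R\leq\frac{(|y^i|-R)^2}{|y^i|+R}\leq\sqrt2\,\eta R,$$

which is impossible. Thus $|y^i|<3R$ for all $i$.

**Step 2: proof of (2.1).** By (3.4), there is a unit vector $\omega$ with $|\omega\cdot(y^i-y^j)|\geq|y^i-y^j|/(CN^2)$ for all $i,j$. We relabel the points so that $t_i:=\omega\cdot y^i$ is increasing, and we define $G_k:=\sum_{i>k}g^i$. Then $G_N=0$, and (3.6) applied to $(0,1)$ gives $|G_0|\leq\eta$. For $1\leq k<N$ we have:

$$(t_{k+1}-t_k)G_k=\sum_i\big[(t_i-t_k)_+-(t_i-t_{k+1})_+\big]g^i.$$

Hence (3.6) and Step 1 imply:

$$|G_k|\,|y^{k+1}-y^k|\leq CN^3R\,\nu.\tag{3.7}$$

If $E>0$, some $g^i=G_{i-1}-G_i$ is a unit vector. Then $|G_k|\geq1/2$ for some $k$, which can be neither $0$ nor $N$. By (3.7):

$$NE\geq|z^{k+1}-z^k|-|y^{k+1}-y^k|\geq\delta-CN^3R\,\nu.$$

**Step 3: proof of (2.2).** We cut $\{1,\dots,N\}$ after every $k$ such that $|y^{k+1}-y^k|>NR\sqrt\nu$. The points of each resulting block $B$ are within $N^2R\sqrt\nu$ of any one of them, which we call $y_B$. Moreover, $\sum_{i\in B}g^i$ is the difference of the values of $G_k$ at the two ends of the block. By (3.7) and the bound on $G_0$, its norm is at most $CN^2\sqrt\nu$.

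Let $m_B$ be the minimum of $\sum_{i\in B}|c-z^i|$. It is attained at some $c_B$ with $|c_B|\leq R$. On the one hand:

$$\sum_{i\in B}|y^i-z^i|\geq m_B-|B|N^2R\sqrt\nu.$$

On the other hand, by (3.5):

$$\sum_{i\in B}|y^i-z^i|=\sum_{i\in B}g^i\cdot\big[(c_B-z^i)+(y^i-y_B)+(y_B-c_B)\big]\leq m_B+C|B|N^2R\sqrt\nu.$$

Adding over the blocks and dividing by $N$ we obtain (2.2).

Finally, the hypotheses of the last assertion give $CN^2R\nu<\delta/N-\lambda$. Since $\delta\leq2R$, this implies $CN\nu\leq1$. Since $E\leq\lambda$, it also excludes the second alternative of (2.1). □

### 3.3 Local minimizers with a positive error

In this section we consider the data (2.3), and $C$ may depend on them and on $T$. We call $-e_1,\pm e_2,\dots,\pm e_d$ the *anchors*, and we denote by $A(u)$ the sum of $|\Phi_u(x)-x|$ over the anchors $x$.

After rescaling, $u_T$ generates the equation $\dot y=-\ell_T(y_1)_+e_1$. It fixes the anchors and the points $c^j$, and it takes $c^j+e_1$ to $c^j+e^{-\ell_T}e_1$. The two points of each pair should exchange their order, but $u_T$ only presses them together. To press them faster one has to tilt the hyperplane of the neuron, and we show that this displaces the anchors by more than it gains.

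**Lemma 3.2** (The anchors limit the contraction)**.** *Fix $j$ and $\varepsilon_0>0$. Let $y$ and $y+\xi$ be the trajectories starting at $c^j$ and $c^j+e_1$. For every control $u$ close enough to $u_T$:*

$$\xi_1(1)\geq e^{-\ell(u)}-\varepsilon_0A(u).$$

*Proof.* **Step 1: notation.** We write the vectors of $\mathbb R^d$ as $v=(v_1,v')$. Let $a^0(t)$ be the trajectory of $-e_1$, and $a^k(t)$, $k\geq1$, those of the other anchors. Let $(\omega,\beta)$ be the first row of $(w,b)$, let $r_1$ be the first diagonal entry of $r$, and let $\kappa:=|(\omega,\beta)|$. The first coordinate of a point located at $v$ has velocity $r_1f(v)$, for $f(v):=(\omega\cdot v+\beta)_+$.

Let $\varepsilon\in(0,1/100)$, to be fixed later. The constants $C$ do not depend on it. For $u$ close enough to $u_T$ we have $\ell(u)\leq\ell_T+1$, the points $y$ and $a^k$ stay within $\varepsilon$ of their initial positions, and:

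$$0<\xi_1\leq2,\qquad|\xi'|\leq\varepsilon\xi_1\qquad\text{on }[0,1].$$

Since $\sum_a|c^j_a|<1$, for $\varepsilon$ small enough we also have:

$$|\omega'|\leq C\max_{k\geq1}\ \omega'\cdot(a^k-y)'.\tag{3.8}$$

We define $\Lambda:=\kappa+\dot\xi_1/\xi_1$. From $|\dot\xi_1|\leq|\omega\cdot\xi|$ we get:

$$\Lambda\geq\kappa-|\omega_1|-\varepsilon|\omega'|\geq-\varepsilon|\omega'|.\tag{3.9}$$

**Step 2: splitting the time.** We say that a time is *aligned* if $|(\omega',\beta)|<|\omega_1|/2$. At such a time $\omega\cdot\xi$ has the sign of $\omega_1$. We define three sets:

- $I_-$ consists of the aligned times with $r_1=-1$, $\omega_1>0$ and $f(y+\xi)>0$;
- $I_+$ consists of the aligned times with $r_1=1$ and $\omega_1<0$;
- $I_0$ consists of all the remaining times.

At a time which is not aligned, $|\omega_1|\leq2\kappa/\sqrt5$, so (3.9) gives $\Lambda\geq\kappa/20$. At an aligned time of $I_0$, either $r_1\omega_1>0$ or $f(y)=f(y+\xi)=0$, and in both cases $\dot\xi_1\geq0$. Therefore:

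$$\Lambda\geq\kappa/20\quad\text{on }I_0.\tag{3.10}$$

**Step 3: the motion of the anchors.** Let $m:=A(u)+\int_{I_0}\kappa$. At aligned times:

$$|\omega\cdot a^0+\beta+\omega_1|\leq|\beta|+\varepsilon|\omega|\leq\tfrac34|\omega_1|.$$

Thus $\dot a^0_1=0$ on $I_-$, and $\dot a^0_1\geq|\omega_1|/4\geq\kappa/5$ on $I_+$. On $I_0$ we have $|\dot a_1^0|\leq C\kappa$, and the total displacement of $a^0$ is at most $A(u)$. Hence:

$$\int_{I_+}\kappa\leq Cm.\tag{3.11}$$

It follows that, outside $I_-$, the total variation of $y_1$ and of each $a_1^k$ is at most $Cm$. On $I_-$ their derivatives are nonpositive. Moreover $y_1(0)=0$, and for $k\geq1$ we have $a^k_1(0)=0$ and $|a_1^k(1)|\leq A(u)$. Consequently, for all $t$ and all $k\geq1$:

$$y_1(t)\leq Cm,\qquad\int_{I_-}f(a^k)\leq Cm,\qquad a_1^k(t)\geq-Cm.\tag{3.12}$$

**Step 4: estimate of the tilt.** Let $\psi:=(-\omega\cdot y-\beta)_+$. On $I_-$ we have $\dot\xi_1=-\omega\cdot\xi+\psi$, so:

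$$\Lambda\geq\psi/2-\varepsilon|\omega'|\quad\text{on }I_-.\tag{3.13}$$

Also on $I_-$, by (3.12):

$$\omega'\cdot(a^k-y)'=(\omega\cdot a^k+\beta)-(\omega\cdot y+\beta)+\omega_1(y_1-a_1^k)\leq f(a^k)+\psi+Cm\kappa.$$

Using (3.8), (3.12) and $\int\kappa\leq\ell_T+1$, we find that $\int_{I_-}|\omega'|\leq C\big(m+\int_{I_-}\psi\big)$. Together with (3.9)–(3.11) and (3.13), this gives:

$$\int_0^1\Lambda\geq\frac1{20}\int_{I_0}\kappa+\frac12\int_{I_-}\psi-C\varepsilon\Big(A(u)+\int_{I_0}\kappa+\int_{I_-}\psi\Big).$$

For $\varepsilon$ small enough the right-hand side is at least $-\varepsilon_0A(u)$. Since $\xi_1(0)=1$, we conclude that:

$$\xi_1(1)\geq e^{-\ell(u)-\varepsilon_0A(u)}\geq e^{-\ell(u)}-\varepsilon_0A(u).\qquad\square$$

*Conclusion of the proof of Theorem 2.3.* Looking only at the first coordinates, the $j$-th pair contributes at least $\frac12+\xi_1(1)$ to $N\mathcal E$. We apply Lemma 3.2 to each pair with $\varepsilon_0=1/n$, and we add the contribution $A(u)$ of the anchors. For $u$ close to $u_T$ we obtain:

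$$NJ_T(u)\geq\frac n2+ne^{-\ell(u)}+\frac{N\ell(u)^2}T.$$

The right-hand side is a convex function of $\ell(u)$ which attains its minimum at $\ell_T$. For $u=u_T$ we have $\ell(u)=\ell_T$ and equality holds. □

## 4 The valleys

We construct continuous families of cheap controls in Section 4.1 and use them to deform a given control in Section 4.2. The counting is done in Section 4.3.

### 4.1 Continuous families of cheap controls

A control is *null* if $(w,b)=0$. The *reverse* of $u$ is $\bar u(t):=(-r,w,b)(1-t)$, and its flow is $\Phi_u^{-1}$.

For $s\in[0,1]$, let $t(s)$ be the first time at which $\int_0^t|(w,b)|=s\ell(u)$. We define $u^{\leq s}$ by setting $(w,b)$ to zero after $t(s)$, and $u^{\geq s}$ by setting it to zero before $t(s)$. Both are continuous in $s$, since $(w,b)$ vanishes on the intervals over which $t(s)$ jumps.

We use three deformations. None of them changes the flow, and along each of them the norm stays below its final value.

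- **(D1)** Where $(w,b)=0$, the sign $r$ can be replaced by any other, by making the replacement on $[0,s]$ for increasing $s$. For this reason we write $0$ for every null control.
- **(D2)** By shrinking its slot, $u$ is deformed into $0*\dots*u*\dots*0$.
- **(D3)** The path $v^{\leq s}*0*\overline{v^{\leq s}}$ deforms $0$ into $v*0*\bar v$.

The flow at time $1$ of a field $c\,(\omega\cdot y+\beta)_+e_a$ is obtained with two equal slots: one with $r=I$ and coefficient $c_+$, and one with $r=-I$ and coefficient $(-c)_+$. This control is continuous in $c\in\mathbb R$, it is null for $c=0$, and its norm is at most $2|c|\,|(\omega,\beta)|$.

Let us apply the field $c(y_k)_+e_a$ and then the field $-c(-y_k)_+e_a$. For $k=a$ we obtain the dilation of the $a$-th coordinate by $e^c$. For $k\neq a$ we obtain the linear shear $y\mapsto y+cy_ke_a$. In both cases the norm is at most $C|c|$. A rotation of a coordinate plane by an angle of at most $\pi/2$ is a product of three linear shears with $|c|\leq1$. So every element of $SO(d)$ is the flow of a control of norm at most $C$.

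The next lemma realizes a nonlinear shear by contracting one coordinate, applying a small shear and expanding again. This is the familiar mechanism of exponential distortion in solvable groups (see [Gro93]).

**Lemma 4.1** (Shears of logarithmic norm)**.** *Let $\Theta$ be a compact metric space, $1\leq a\leq d$ and $M\geq N$. Let $p^i(\theta)\in\mathbb R^d$ and $v^i(\theta)\in\mathbb R$, for $1\leq i\leq N$, be continuous and bounded by $M$. Suppose that for every $\theta_0\in\Theta$ there are a unit vector $\omega\perp e_a$ and closed intervals, possibly reduced to points, such that:*

- *the intervals are at distance at least $1/M$ from each other and cover the numbers $\omega\cdot p^i(\theta_0)$;*
- *if $\omega\cdot p^i(\theta_0)$ and $\omega\cdot p^j(\theta_0)$ lie in the same interval, then $v^i=v^j$ near $\theta_0$.*

*Then there is a continuous family of controls $K(\theta,\tau)$, $\tau\in[0,1]$, of norm at most $C\log M$, which move only the $a$-th coordinate and take $p^i$ to $p^i+\tau v^ie_a$. Moreover, $K(\theta,0)=D*0*\bar D$ for a fixed control $D$.*

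*Proof.* Fix $\theta_0$. We may assume that there are at most $N$ intervals, each containing some $\omega\cdot p^i(\theta_0)$ and contained in $[-M,M]$. For each of them consider the trapezoidal function which is $1$ within distance $1/(4M)$ of it and $0$ beyond distance $1/(2M)$. This function is a combination of four rectifiers. We evaluate it at $\omega\cdot y$, multiply by the corresponding $v^i(\theta)$ and add over the intervals. For $\theta$ near $\theta_0$, the sum takes the value $v^i(\theta)$ at $p^i(\theta)$ for all $i$.

A finite partition of unity on $\Theta$ then gives:

$$f_\theta(y)=\sum_{k=1}^nc_k(\theta)(\omega_k\cdot y+\beta_k)_+,\qquad f_\theta(p^i(\theta))=v^i(\theta).$$

Here $\omega_k\perp e_a$, $|(\omega_k,\beta_k)|=1$, the $c_k$ are continuous, and $\sum_k|c_k|\leq B:=48M^4$.

We concatenate the controls of the fields $\tau B^{-1}c_k(\omega_k\cdot y+\beta_k)_+e_a$, with slots proportional to $|c_k|/B+1/n$. The $k$-th slot is at least $|c_k|/(2B)$, so by (3.3) the resulting control $F(\theta,\tau)$ has squared norm at most $8$. The fields do not depend on $y_a$, so its flow is $y\mapsto y+\tau B^{-1}f_\theta(y)e_a$.

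Let $D$ be the control which multiplies the $a$-th coordinate by $1/B$. Then $K:=D*F*\bar D$ has the flow $y\mapsto y+\tau f_\theta(y)e_a$ and norm at most $C\log M$. □

We now correct the coordinates one at a time, in the spirit of [RBZ21].

**Lemma 4.2** (Transfer between configurations)**.** *Let $\mathbf p\in X$, let $\Gamma\subset X$ be compact, and let $M\geq N$ bound the norms of all their points. Suppose that a unit vector $h$ satisfies:*

$$|h\cdot(p^i-p^j)|\geq\frac1M,\qquad|\pi_h(q^i-q^j)|\geq\frac1M,\qquad\forall\mathbf q\in\Gamma,\quad\forall i\neq j.\tag{4.1}$$

*Then there is a continuous family of controls $S(\mathbf q)$, $\mathbf q\in\Gamma$, which take $\mathbf p$ to $\mathbf q$. Moreover, $0$ is joined to each $S(\mathbf q)$ by a path of controls $v$ with $\|v\|\leq C\log M$, along which every $|\Phi_v(p^i)-q^i|$ is nonincreasing.*

*Proof.* Let $Q$ be a control of bounded norm whose flow is a rotation taking $h$ to $e_d$. We set:

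$$S(\mathbf q):=Q*(K_1*\dots*K_d)*\bar Q,$$

where $K_a$ replaces the $a$-th coordinates of the rotated $\mathbf p$ by those of the rotated $\mathbf q$.

Each $K_a$ is given by Lemma 4.1, with $\Theta=\Gamma$, $\tau=1$, intervals reduced to points, and $CM^3$ instead of $M$. Indeed, for $a<d$ we can take $\omega=e_d$. For $a=d$, the first $d-1$ coordinates are already those of the rotated $\mathbf q$. By (4.1) and (3.4), some unit vector $\omega\perp e_d$ separates them by $1/(CN^2M)$; if $d=2$ we just take $\omega=e_1$.

To build the path, we use (D3) to reach the same control with all the parameters $\tau$ equal to $0$. Then we raise these parameters to $1$ in the order $a=1,\dots,d$. At each stage one rotated coordinate of each final point moves linearly to its target, and the others do not move. □

### 4.2 Deformation of the controls

Let $L\geq H$. By (3.2), a control of norm at most $L$ keeps the data in the ball of radius $e^{3L}$ and at mutual distances at least $e^{-2L}$. Moreover, the curve:

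$$\gamma_u(s):=\Phi_{u^{\leq s}}(\mathbf x),\qquad s\in[0,1],$$

is Lipschitz with constant $e^{CL}$. We also recall that $N\leq e^L$.

**Proposition 4.3** (Taking the error to zero)**.** *Let $L\geq H$ and $\|u\|\leq L$. There is a path from $u$ to a control with zero error along which the error is nonincreasing and the norm is at most $CL$.*

*Proof.* Let $\mathbf p=\Phi_u(\mathbf x)$ and $\Gamma=\{\mathbf z\}$. By (3.4), some $h$ satisfies (4.1) with $M=e^{CL}$. We deform $u$ into $u*0$ by (D2), and then into $u*S(\mathbf z)$ by Lemma 4.2. □

*Remark 4.4* (Depth of the local minimizers of Theorem 2.3). By Proposition 4.3, we can go from $u_T$ to a control with zero error while raising the risk by at most $C(H+\ell_T)^2/T=\mathcal O(\log^2T/T)$.

**Proposition 4.5** (Connection in dimension at least three)**.** *Let $d\geq3$ and $L\geq H$. Any two controls $u_0,u_1$ with zero error and norm at most $L$ are joined by a path of controls with zero error and norm at most $CL$.*

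*Proof.* Let $\mathbf p=\mathbf x$, and let $\Gamma$ be the union of the curves $\gamma_{u_0}$ and $\gamma_{u_1}$. We claim that some $h$ satisfies (4.1) with $M=e^{CL}$.

By (3.4), a random $h$ satisfies the first inequality with probability at least $3/4$. For the second one, let $\rho\in(0,1)$. There are at most $e^{CL}/\rho$ configurations of $\Gamma$ such that every $\mathbf q\in\Gamma$ has all its differences $q^i-q^j$ within $\rho$ of those of one of them. For each of these configurations and each pair $i\neq j$, the probability that $|\pi_h(q^i-q^j)|\leq2\rho$ is at most $e^{CL}\rho^2$, because $d\geq3$. The sum of these probabilities is at most $e^{CL}\rho$. It is less than $1/2$ for $\rho=e^{-C'L}$ and $C'$ large, which proves the claim.

Let $S$ be given by Lemma 4.2. The path from $0$ to $S(\mathbf x)$ keeps $\mathbf x$ fixed, as the distances start at $0$ and do not increase. So $u_k$ can be deformed into $0*u_k$, and then into $S(\mathbf x)*u_k$, with zero error. Finally, the controls:

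$$S(\gamma_{u_k}(s))*u_k^{\geq s},\qquad s\in[0,1],$$

have zero error and lead to $S(\mathbf z)*0$. Up to (D1), this control does not depend on $k$. □

In the plane the last argument fails, and we can only connect controls with nearby trajectories. We identify $\mathbb R^2$ with $\mathbb C$ and define, for $\mathbf p,\mathbf q\in X$:

$$\Delta(\mathbf p,\mathbf q):=\max_{i\neq j}\Big|\operatorname{Log}\frac{q^i-q^j}{p^i-p^j}\Big|,\qquad\|\mathbf v\|_{\mathbf p}:=\max_{i\neq j}\frac{|v^i-v^j|}{|p^i-p^j|}.$$

Here $\operatorname{Log}$ is the principal logarithm. The function $\Delta$ is a pseudodistance, since it is a maximum of distances in the cylinder $\mathbb C/2\pi i\mathbb Z$. By (3.2), $\gamma_u$ is Lipschitz for $\Delta$ with constant $\ell(u)$.

**Proposition 4.6** (Connection in the plane)**.** *If $d=2$, the conclusion of Proposition 4.5 holds provided that $\Delta(\gamma_{u_0}(s),\gamma_{u_1}(s))\leq1/10$ for all $s\in[0,1]$.*

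The proof is given in Appendix A.

### 4.3 Counting the valleys

For the upper bound we encode the trajectories by means of a net, as in [Gro78]. The pseudodistance $\Delta$ makes the estimate independent of the separation of the points.

**Lemma 4.7** (Number of trajectories)**.** *Let $d=2$ and $L\geq1$. The controls of norm at most $L$ can be divided into at most $e^{CNL}$ classes so that any two controls $u_0,u_1$ of the same class satisfy $\Delta(\gamma_{u_0}(s),\gamma_{u_1}(s))\leq1/10$ for all $s$.*

*Proof.* Let $\varepsilon=1/40$, and let $\mathcal P\subset X$ be a maximal $\varepsilon$-separated set for $\Delta$. The $\Delta$-ball of radius $3\varepsilon$ around any $\mathbf p$ is contained in $\{\mathbf q:\|\mathbf q-\mathbf p\|_{\mathbf p}\leq1/2\}$. On this set $\Delta(\mathbf q,\mathbf q')\leq2\|\mathbf q-\mathbf q'\|_{\mathbf p}$. Modulo translations, $\|\cdot\|_{\mathbf p}$ is a norm on a space of dimension $2N-2$. Comparing volumes, we see that the ball contains at most $(1+2/\varepsilon)^{2N}$ points of $\mathcal P$.

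Let $n=\lceil L/\varepsilon\rceil$. We assign to $u$ a sequence $\mathbf p_0,\dots,\mathbf p_n\in\mathcal P$ with $\Delta(\mathbf p_k,\gamma_u(k/n))\leq\varepsilon$. The first term is within $\varepsilon$ of $\mathbf x$, and consecutive terms are within $3\varepsilon$ of each other. So there are at most $e^{CNL}$ sequences. The curves of two controls with the same sequence stay within $4\varepsilon$ of each other. □

For the lower bound we use a classical consequence of [FN62]. Given $m$ fixed points of the plane, the fundamental group of their complement injects into the fundamental group of $(\mathbb R^2)_*^{m+1}$, by letting the last point move.

**Lemma 4.8** (Many cheap braids)**.** *Let $d=2$, $N\geq3$ and $L\geq C_0H$, for a large absolute constant $C_0$. There are at least $e^{NL/C}$ controls with zero error and norm at most $L$ whose trajectories are pairwise non-homotopic in $X$ with fixed endpoints.*

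*Proof.* Let $m=\lceil N/2\rceil$ and $n=\lfloor N/2\rfloor$. Let $\mathbf o\in X$ consist of the *pegs* $(j,j)$, for $1\leq j\leq m$, and the *movers* $(-i,-i)$, for $1\leq i\leq n$.

Given $\varphi:\{1,\dots,n\}\to\{1,\dots,m\}$, let $c_i:=\varphi(i)+i/N$. With four shears which fix the pegs we take all the movers simultaneously through the positions:

$$(-i,-i)\to(c_i,-i)\to(c_i,c_i)\to(-i,c_i)\to(-i,-i).$$

During each shear, the coordinate which does not change separates the $N$ points by at least $1/N$. So Lemma 4.1 realizes this loop with a control $v_\varphi$ of norm at most $C\log N$. For the same reason, the trajectory of each shear is homotopic in $X$ to the straight one.

Let us forget all the movers except the $i$-th. Up to homotopy, it runs along a square which surrounds exactly the first $\varphi(i)$ pegs. The $m$ possible squares are nested and have a common corner, and they freely generate the fundamental group of the complement of the pegs. Therefore, the homotopy class of the trajectory of $v_{\varphi_1}*\dots*v_{\varphi_k}$ determines $\varphi_1(i),\dots,\varphi_k(i)$ for every $i$. This gives $m^{nk}$ different classes.

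By Lemma 4.2 and (3.4), there are controls of norm at most $CH$ from $\mathbf x$ to $\mathbf o$ and from $\mathbf o$ to $\mathbf z$. Adding them at both ends, we obtain controls with zero error and norm at most $C(H+k\log N)$. As $H\geq\log N$ and $C_0$ is large, this is at most $L$ for some integer $k\geq L/(C'\log N)$. We conclude because $n\geq N/3$ and $m\geq\sqrt N$. □

*Conclusion of the proof of Theorem 2.5.* Let $L:=\sqrt{\lambda T}$. By (3.1), a control with $J_T(u)\leq\lambda$ has error at most $\lambda$ and norm at most $L$. Proposition 4.3 joins it, inside $\{J_T\leq C\lambda\}$, to a control with zero error and norm at most $CL$. This proves item 1. Applied to a null control, the same proposition gives $\inf J_T\leq CH^2/T$, so there is at least one valley.

If $d\geq3$, Proposition 4.5 joins any two of these controls inside $\{J_T\leq C\lambda\}$. This proves item 2. If $d=2$, Proposition 4.6 and Lemma 4.7 give the upper bound in (2.4) in the same way.

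Finally, let $J_T(u)\leq\mu\leq\delta/N$. Every point $\mathbf y$ of the segment from $\Phi_u(\mathbf x)\in X$ to $\mathbf z$, other than the first, satisfies $|y^i-z^i|+|y^j-z^j|<\delta$ for $i\neq j$. So the segment lies in $X$. The trajectory of $u$ followed by this segment is a path from $\mathbf x$ to $\mathbf z$ in $X$ which depends continuously on $u$. Its homotopy class is therefore constant on each valley. The controls of Lemma 4.8 have risk at most $\lambda$ and different classes, which proves the lower bound. □

## 5 Further comments and open problems

- **The role of the cost.** If the cost is removed from (1.2), the proof of Lemma 3.1 gives (3.6) with $\eta=0$. Then every $G_k$ vanishes, so every local minimizer has zero error. Hence the local minimizers of Theorem 2.3 are created by the regularization, although its weight $1/T$ in (3.1) tends to zero.

- **Generic data.** The data (2.3) are in a special position. We do not know whether there is an open set of data for which local minimizers with bounded risk and positive error exist for arbitrarily large $T$. Nor do we know which elements of $\mathcal S$ occur as limits for a given data set.

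- **The height of the passes.** Theorem 2.5 needs a constant factor between $\lambda$ and $\mu$. It is open whether, for $d\geq3$ and fixed $\lambda>0$, this factor can be taken close to $1$ as $T\to\infty$.

## A Proof of Proposition 4.6

We pass from $u_1$ to $u_0$ by following $u_0$ up to the parameter $s$, transferring the points to the trajectory of $u_1$, and finishing with $u_1$. The difficulty is that two points with the same second coordinate cannot be separated by a horizontal shear. We perturb the data so that this happens to only one pair at a time, and we treat that pair with a dilation.

**Step 1: perturbing the data.** By (3.4), there are rotated coordinates in which both coordinates of every $x^i-x^j$ and $z^i-z^j$, $i\neq j$, are at least $e^{-CL}$ in absolute value. We use these coordinates throughout the proof. The controls built in Step 2 are understood to be conjugated by the corresponding rotation, as in Lemma 4.2.

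Let $\zeta^1,\dots,\zeta^N$ be independent and uniformly distributed in the disc of radius $e^{-C_1L}$. For $\alpha,s\in[0,1]$ and $k=0,1$ we define:

$$\gamma_k^\alpha(s):=\Phi_{u_k^{\leq s}}(\mathbf x+\alpha\boldsymbol\zeta).$$

Let $M:=e^{4L}$. We say that $(\mathbf p,\mathbf q)$ is *close* if $\|\mathbf q-\mathbf p\|_{\mathbf p}\leq1/4$ and, in both configurations, the points have norm at most $M$ and mutual distances at least $1/M$. The flows are $e^L$-Lipschitz and $e^{1/10}-1<1/8$. So, for $C_1$ large, the following are close for all $\alpha$ and $s$:

$$(\mathbf x,\mathbf x+\alpha\boldsymbol\zeta),\qquad(\gamma_0^\alpha(s),\gamma_1^\alpha(s)),\qquad(\gamma_1^\alpha(1),\mathbf z).\tag{A.1}$$

Moreover, both coordinates separate the points of $\gamma_k^\alpha(0)$ and of $\gamma_k^\alpha(1)$ by at least $e^{-CL}$.

For fixed $s$ and $k$, the points of $\gamma_k^1(s)$ are independent. The flows are bi-Lipschitz, so each coordinate of each point has a density bounded by $e^{CL}$. Fix a coordinate and two different unordered pairs of indices. The second pair has an index which is not in the first. Conditioning on the other points, we see that both differences are at most $2\rho$ in absolute value with probability at most $e^{CL}\rho^2$.

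We add these probabilities over the pairs, the coordinates, $k$, and a grid of $e^{CL}/\rho$ values of $s$, as in Proposition 4.5. For $\rho=e^{-C_2L}$ and $C_2$ large, the sum is less than $1$. Thus we can fix $\boldsymbol\zeta$ so that, in every $\gamma_k^1(s)$ and for each coordinate, at most one pair of points differs by less than $\rho$. We take $C_2$ large enough so that also $\rho\leq1/(10M)$ and $\rho$ is smaller than the coordinate separations at $s=0,1$.

**Step 2: the transfer.** Let $\Theta$ be the set of close $(\mathbf p,\mathbf q)$ such that at most one pair $i<j$ satisfies $|p_2^i-p_2^j|<\rho$ and at most one satisfies $|q_1^i-q_1^j|<\rho$. This set is compact. By Step 1, it contains the three elements of (A.1) whenever $\alpha=1$ or $s\in\{0,1\}$.

For $(\mathbf p,\mathbf q)\in\Theta$ we write $p^{ij}=p^i-p^j$ and $q^{ij}=q^i-q^j$. We have $|q^{ij}-p^{ij}|\leq|p^{ij}|/4$ and $\rho\leq|p^{ij}|/10$. Consequently:

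- if $|p_2^{ij}|\leq\rho$, then $|p_1^{ij}|\geq\frac9{10}|p^{ij}|$, so $q_1^{ij}/p_1^{ij}\in[\frac12,2]$;
- if $|q_1^{ij}|\leq\rho$, then $|p_1^{ij}|\leq\frac7{20}|p^{ij}|$ and $|p_2^{ij}|\geq\frac9{10}|p^{ij}|$, so $q_2^{ij}/p_2^{ij}\in[\frac12,2]$.

Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\rho/2]$ and equal to $0$ on $[\rho,\infty)$. Omitting the terms in which $\chi$ vanishes, we define:

$$c_1:=\sum_{i<j}\chi(|p_2^{ij}|)\log\frac{q_1^{ij}}{p_1^{ij}},\qquad c_2:=\sum_{i<j}\chi(|q_1^{ij}|)\log\frac{q_2^{ij}}{p_2^{ij}}.$$

Each sum has at most one nonzero term. So $c_1$ and $c_2$ are continuous on $\Theta$ and bounded by $\log2$.

We first dilate the first coordinate by $e^{c_1}$, and then shear it by $v^i:=q_1^i-e^{c_1}p_1^i$. Let us check the hypothesis of Lemma 4.1 with $\omega=e_2$. If $|p_2^{ij}|\geq\rho/2$ for all the pairs, we use intervals reduced to points. Otherwise, exactly one pair satisfies $|p_2^{ij}|<\rho/2$. We put it in one interval, which is at distance at least $\rho$ from the other points. Near that element of $\Theta$ we have $e^{c_1}=q_1^{ij}/p_1^{ij}$, so $v^i=v^j$.

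The points are now at $(q_1^i,p_2^i)$. In the same way, we dilate the second coordinate by $e^{c_2}$ and shear it by $q_2^i-e^{c_2}p_2^i$, using $\omega=e_1$.

We obtain a continuous family of controls $S(\mathbf p,\mathbf q)$ on $\Theta$, of norm at most $CL$, which take $\mathbf p$ to $\mathbf q$. If $\mathbf p=\mathbf q$, then $c_1$, $c_2$ and all the displacements vanish. Lowering the parameters $\tau$ to $0$ and reversing (D3), we deform $S(\mathbf p,\mathbf p)$ into $0$ through controls which fix $\mathbf p$.

**Step 3: the path.** We define:

$$W(\alpha,s):=S(\mathbf x,\mathbf x+\alpha\boldsymbol\zeta)*u_0^{\leq s}*S\big(\gamma_0^\alpha(s),\gamma_1^\alpha(s)\big)*u_1^{\geq s}*S\big(\gamma_1^\alpha(1),\mathbf z\big).$$

This control is well defined and continuous along the polygonal line $(0,0)\to(1,0)\to(1,1)\to(0,1)$. It takes $\mathbf x$ to $\mathbf z$, and its norm is at most $CL$. By the end of Step 2, (D1) and (D2), the controls $W(0,0)$ and $W(0,1)$ can be deformed into $u_1$ and $u_0$, respectively, with zero error and norm at most $CL$. □
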